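# A Short Proof of the Guarantees for Region-Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization and label complexity guarantees of Cortes, DeSalvo, Gentile, Mohri and Zhang (2019) for the active learning algorithm EIWAL and its region-based extension ORIWAL. The original analysis uses four applications of Bernstein-type martingale bounds and solves a nonlinear recursion by induction. Ours uses one elementary martingale inequality, proved in a few lines, and one quadratic inequality. The only result used without proof is Ville's maximal inequality. The algorithms, assumptions and explicit constants are preserved, the lower-order terms become explicit, and one term of the label complexity bound disappears.

## 1 Introduction

When labels are expensive, a learner may prefer to inspect each point before paying for its label. In on-line active learning this decision depends on the labels already seen, so the labeled sample is biased. The IWAL algorithm of Beygelzimer et al. [2009] corrects the bias with importance weights. It keeps a set of plausible hypotheses and requests a label with probability equal to the largest gap between their losses. Its label complexity is governed by a version of the disagreement coefficient of Hanneke [2007].

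Cortes et al. [2019a] introduced EIWAL, a variant whose pruning threshold depends on the sum of the past request probabilities. When the best hypothesis has zero loss, EIWAL requests only polylogarithmically many labels. Their main algorithm, ORIWAL, runs a copy of EIWAL in each region of a partition of the input space. Their Theorem 1 gives the guarantees for EIWAL, and their Theorem 2, which rests on it, gives those for ORIWAL. Related work treats other pruning rules [Cortes et al., 2019b], learned partitions [Cortes et al., 2020] and batched requests [Amin et al., 2020]. We know of no proof of these two theorems other than the original one.

The difficulty is that the pruning threshold depends on the request probabilities, which in turn depend on the earlier thresholds. Cortes et al. [2019a] turn this dependence into a recursion for the expected request probability at each round. To set it up, they use Freedman's inequality [Freedman, 1975] in the form given by Kakade and Tewari [2009], together with a tail bound of Cesa-Bianchi and Gentile [2008].

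We prove both theorems from two observations. First, a self-normalized inequality has exactly the shape of the EIWAL threshold, and the same inequality relates the number of labels to the sum of the request probabilities. Second, the unnormalized threshold is nondecreasing, so all its earlier values can be replaced by the last one. The recursion then becomes a quadratic inequality in a single unknown, and its solution gives both the risk bound and the label bound.

The tools themselves are known. Our martingale inequality combines an uncentered form of the supermartingale of Bercu and Touati [2008, Lemma B.1] with the Gaussian mixture of de la Peña et al. [2004, Theorem 2.1], used uniformly in time as in Abbasi-Yadkori et al. [2011]. The arguments that the best hypothesis survives, and that low-risk hypotheses rarely trigger a request, are due to Beygelzimer et al. [2009]. Solving a quadratic inequality is a standard route to small-loss bounds in on-line learning [Cesa-Bianchi and Lugosi, 2006]. We prove all of these steps in full. Our contribution is to show that they suffice.

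Section 2 fixes notation. Sections 3 and 4 describe the two algorithms, state their guarantees and compare the proofs. Section 5 concludes. The complete proofs are in Appendices A and B.

## 2 Preliminaries

**Definitions.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y=\{-1,+1\}$. Hypotheses map $\mathcal X$ to $\mathcal Z\subseteq\mathbb R$, and $\ell\colon\mathcal Z\times\mathcal Y\to[0,1]$ is a loss function. The risk of $h$ is $R(h)=\mathbb E[\ell(h(x),y)]$. For a finite hypothesis set $\mathcal H$, fix a risk minimizer $h^*\in\mathcal H$ and write $R^*=R(h^*)$.

The bounds involve two parameters from Beygelzimer et al. [2009]. The *slope asymmetry* $K_\ell$ is the least constant such that, for all $z,z'\in\mathcal Z$,

$$\max_y|\ell(z,y)-\ell(z',y)|\le K_\ell\min_y|\ell(z,y)-\ell(z',y)|. \tag{1}$$

It is assumed finite in any bound where it appears. Next, let

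$$d_h(x)=\max_y|\ell(h(x),y)-\ell(h^*(x),y)|,\qquad B(h^*,r)=\{h\in\mathcal H:\mathbb E[d_h(x)]\le r\}.$$

The *disagreement coefficient* $\theta=\theta(\mathcal D,\mathcal H)$ is the least constant such that

$$\mathbb E\Big[\max_{h\in B(h^*,r)}d_h(x)\Big]\le\theta r\qquad\text{for all } r\ge0. \tag{2}$$

Throughout, $\delta\in(0,1)$, and logarithms inside $O(\cdot)$ are truncated below at $1$.

**Learning scenario.** The examples $(x_t,y_t)$ are i.i.d. with law $\mathcal D$. At round $t$ the learner sees $x_t$, and it sees $y_t$ only on request. We set $Q_t=1$ if it makes the request and $Q_t=0$ otherwise. After $T$ rounds it outputs a hypothesis $h_T$, having used $\tau_T=\sum_{t\le T}Q_t$ labels.

## 3 The Enhanced-IWAL Algorithm

EIWAL starts from the version space $\mathtt H_1=\mathcal H$. At round $t$ it computes

$$p_t=\max_{f,g\in\mathtt H_t}\ \max_{y\in\mathcal Y}\ \big[\ell(f(x_t),y)-\ell(g(x_t),y)\big]$$

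and draws $Q_t\sim\mathrm{Bernoulli}(p_t)$ using fresh randomness. With the convention $0/0=0$, it then sets

$$L_t(h)=\frac1t\sum_{s=1}^t\frac{Q_s}{p_s}\,\ell(h(x_s),y_s),\qquad h_t\in\operatorname*{argmin}_{h\in\mathtt H_t}L_t(h),$$

$$\mathtt H_{t+1}=\{h\in\mathtt H_t:L_t(h)\le L_t(h_t)+\Delta_t\}.$$

The slack is the one specified in Appendix A of Cortes et al. [2019a]:

$$\Delta_t=\frac{2w_t\sqrt{b_t}}{t},\qquad w_t=\sqrt{P_t}+6\sqrt{a_t},\qquad P_t=\sum_{s=1}^tp_s,$$

where, for $t\ge2$,

$$a_t=\log\frac{(3+t)t^2}{\delta},\qquad b_t=\log\frac{8t^2|\mathcal H|^2\log t}{\delta}.$$

The original slack is undefined at $t=1$, so we put $a_1=a_2$ and $b_1=b_2$. Note that $a_t\ge1$ and that $t\Delta_t$ is nondecreasing.

It makes no difference whether pruning takes place at every round or only after a request. Indeed, on a round without a request the sums $tL_t(h)$ do not change and the threshold $t\Delta_t$ does not decrease, so nothing is removed.

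To state the guarantees, define

$$\Gamma_T=17\sqrt{a_T}+8\theta K_\ell\sqrt{b_T}\,\log(eT).$$

**Theorem 1 (EIWAL).** *With probability at least $1-\delta$, the following hold simultaneously for all $T\ge1$:*

$$R(h_T)\le R^*+\Delta_T=R^*+\frac2T\Bigg[\sqrt{\sum_{t=1}^Tp_t}+6\sqrt{a_T}\Bigg]\sqrt{b_T}, \tag{3}$$

$$\Delta_T\le2\sqrt{\frac{4\theta K_\ell R^*\,b_T}{T}}+\frac{2\Gamma_T\sqrt{b_T}}{T}, \tag{4}$$

$$\tau_T\le8\theta K_\ell R^*T+\Gamma_T^2. \tag{5}$$

The lower-order terms satisfy, with absolute implied constants,

$$\Gamma_T\sqrt{b_T}=O\Big((1+\theta K_\ell)\log^2\frac{T|\mathcal H|}{\delta}\Big),\qquad \Gamma_T^2=O\Big((1+\theta K_\ell)^2\log^3\frac{T|\mathcal H|}{\delta}\Big). \tag{6}$$

Cortes et al. [2019a] absorb the same powers of $\theta K_\ell$ into their $O(\cdot)$ terms; see the constant $c_5$ in the proof of their Lemma 6. We follow that convention from now on.

Theorem 1 implies their Theorem 1. Their risk bound is (3) with $\delta/2$ in place of $\delta$, so it follows whether the algorithm is run with parameter $\delta$ or $\delta/2$. Their label bound is

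$$\tau_T\le8\theta K_\ell\Big(R^*T+O\big(\sqrt{R^*T\log(T|\mathcal H|/\delta)}\big)\Big)+O\big(\log^3(T|\mathcal H|/\delta)\big),$$

and (5) is this bound without the square-root term.

## 4 Region-Based Active Learning

Fix a partition of $\mathcal X$ into regions $\mathcal X_1,\dots,\mathcal X_n$ with masses $\mathsf p_k>0$, and a finite hypothesis set $\mathcal H_k$ for each region. Let $\mathcal D_k$ be $\mathcal D$ conditioned on $x\in\mathcal X_k$, and let $R_k$ be the risk under $\mathcal D_k$. Write $R_k^*=\min_{h\in\mathcal H_k}R_k(h)$ and $\theta_k=\theta(\mathcal D_k,\mathcal H_k)$.

In this setting $h^*$ denotes the best predictor that uses a member of $\mathcal H_k$ on each $\mathcal X_k$. Thus $R(h^*)=\sum_k\mathsf p_kR_k^*$.

### 4.1 The ORIWAL Algorithm

ORIWAL keeps one copy $\mathrm{EIWAL}_k$ per region, with hypothesis set $\mathcal H_k$ and confidence parameter $\delta/(2n)$. A point $x_t\in\mathcal X_k$ is forwarded to $\mathrm{EIWAL}_k$ with probability $\alpha_k$ and is otherwise discarded. After $T$ rounds, let $T_k$ be the number of points forwarded to $\mathrm{EIWAL}_k$ and let $h_{k,T}$ be its current hypothesis. The output is

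$$h_T(x)=\sum_{k=1}^n1_{x\in\mathcal X_k}\,h_{k,T}(x).$$

For a planned horizon $T$, Cortes et al. [2019a] choose

$$\alpha_k=\frac{(c_k/\mathsf p_k)^{1/3}}{\max_j(c_j/\mathsf p_j)^{1/3}},\qquad c_k=\log\frac{16T^2|\mathcal H_k|^2\log(T)\,n}{\delta}.$$

These values play no role in the proof. We allow any forwarding probability determined by the past and by the region containing $x_t$. This includes the time-varying rule in their Section 4.4.

### 4.2 Theoretical Analysis

The next result is Theorem 2 of Cortes et al. [2019a], again without the square-root term in the label bound.

**Theorem 2 (ORIWAL).** *With probability at least $1-\delta$, the following hold simultaneously for all $T\ge1$:*

$$
\begin{aligned}
R(h_T)\le R(h^*)&+\sum_{k=1}^n2\mathsf p_k\sqrt{\frac{4\theta_kK_\ell R_k^*}{T_k}\log\frac{16T_k^2|\mathcal H_k|^2\log(T_k)\,n}{\delta}}\\
&+\sum_{k=1}^n\frac{\mathsf p_k}{T_k}\,O\Big(\log^2\frac{T_k|\mathcal H_k|n}{\delta}\Big),
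\end{aligned}
$$

$$\tau_T\le\sum_{k=1}^n\Big[8\theta_kK_\ell R_k^*T_k+O\Big(\log^3\frac{T_k|\mathcal H_k|n}{\delta}\Big)\Big].$$

If $T_k=1$, the logarithm under the square root is evaluated at $T_k=2$, as in Section 3. A region with $T_k=0$ contributes $+\infty$ to the first bound and $0$ to the second. The proof gives explicit expressions for both $O(\cdot)$ terms.

### 4.3 Discussion

Let $V_T$ be the sum of the conditional expectations of $p_1,\dots,p_T$, each given the preceding rounds. The two proofs handle the same tasks as follows.

| Task | Cortes et al. [2019a] | This paper |
|---|---|---|
| Control loss differences | Kakade–Tewari bound, with a union over pairs and rounds | Lemma 3 |
| Bound $V_T$ by $P_T$ | Cesa-Bianchi–Gentile bound | Lemma 3 |
| Bound $P_T$ by $V_T$ | A further concentration bound | The same application of Lemma 3 |
| Bound $\tau_T$ by $V_T$ | Kakade–Tewari bound | Lemma 3 |
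| Resolve the dependence between slack and requests | Induction on a three-term bound with constants to be fitted | One quadratic inequality |

Replacing earlier thresholds by the last one introduces a harmonic sum. The resulting logarithm enters only $\Gamma_T$, and by (6) it fits within the original $\log^2$ and $\log^3$ terms.

The new argument also covers a range of parameters that the original one leaves unaddressed. In combining their (8) and (9), Cortes et al. [2019a] bound $\max\{2\sqrt{V_T},6\sqrt{b_T}\}$ by $2w_T$. This requires $3\sqrt{b_T}\le w_T$, which fails when $\log|\mathcal H|$ is large compared with $P_T$ and $a_T$. Lemma 3 has no counterpart of the second entry of that maximum, so it justifies the original slack for every finite $\mathcal H$.

## 5 Conclusion

The guarantees of EIWAL and ORIWAL follow from tracking the single quantity $w_T$ that the algorithm already computes. One martingale inequality shows that $w_T$ controls both the estimation error and the number of labels. The disagreement coefficient then bounds $w_T^2$ by an affine function of $w_T$. It would be interesting to see whether the same argument extends to partitions learned from the data.

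## A Proof for EIWAL

Given a filtration $(\mathcal F_t)_{t\ge0}$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We use the inequality of Ville [1939]: if $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists t:M_t\ge1/\eta)\le\eta$ for every $\eta>0$.

**Lemma 3.** *Let $(X_t)$ be an adapted sequence with values in $[-1,1]$, and set*

$$S_t=\sum_{s=1}^t\big(X_s-\mathbb E_sX_s\big),\qquad U_t=1+\sum_{s=1}^t\big(|X_s|+\mathbb E_s|X_s|\big).$$

*For any $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$S_t^2\le U_t\log\frac{2t+1}{\eta^2}\qquad\text{for all }t\ge1.$$

*Proof.* For every real $u$,

$$e^{u-u^2/2}\le\frac1{1-u+u^2/2}\le1+u+\frac{u^2}2.$$

The first inequality is $e^v\ge1+v>0$ with $v=-u+u^2/2$. The second holds because $(1-u+u^2/2)(1+u+u^2/2)=1+u^4/4$. Taking $u=\lambda X_s$ and using $X_s^2\le|X_s|$, we get for every real $\lambda$

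$$\mathbb E_s\,e^{\lambda X_s-\lambda^2|X_s|/2}\le1+\lambda\,\mathbb E_sX_s+\tfrac{\lambda^2}2\,\mathbb E_s|X_s|\le e^{\lambda\mathbb E_sX_s+\lambda^2\mathbb E_s|X_s|/2}.$$

Hence $e^{\lambda S_t-\lambda^2U_t/2}$ is a supermartingale. By Tonelli's theorem, so is

$$M_t=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{\lambda S_t-\lambda^2U_t/2}\,d\lambda=\frac{e^{S_t^2/(2U_t)}}{\sqrt{U_t}},$$

and $M_0=1$. With probability at least $1-\eta$, therefore, $M_t<1/\eta$ for all $t$. Take logarithms and use $U_t\le2t+1$. □

*Proof of Theorem 1.* Let $\mathcal F_t$ be generated by $(x_s,y_s,Q_s)_{s\le t}$, so that $\mathtt H_t$ is $\mathcal F_{t-1}$-measurable. Put

$$V_t=\sum_{s=1}^t\mathbb E_s\,p_s=\sum_{s=1}^t\mathbb E_sQ_s.$$

For $h\in\mathcal H$, define

$$X_s^h=1_{\{h,h^*\in\mathtt H_s\}}\,\frac{Q_s}{p_s}\big[\ell(h(x_s),y_s)-\ell(h^*(x_s),y_s)\big].$$

When the indicator equals one, the bracket is at most $p_s$ in absolute value; in particular, it vanishes if $p_s=0$. Therefore

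$$|X_s^h|\le Q_s,\qquad\mathbb E_sX_s^h=1_{\{h,h^*\in\mathtt H_s\}}\big(R(h)-R^*\big). \tag{7}$$

Apply Lemma 3 to $(Q_s)$ and to $(p_s)$ with $\eta=\delta/3$, and to each $(X_s^h)$ with $\eta=\delta/(3|\mathcal H|)$. The logarithm in the lemma is at most $2a_t$ in the first two cases and at most $2b_t$ in the others. For $t\ge2$, this follows from $3\sqrt{2t+1}\le5t^2$ and $\min\{3+t,\,8\log t\}\ge5$. The case $t=1$ follows from the case $t=2$.

All of these bounds hold together with probability at least $1-\delta$. The rest of the proof is deterministic on that event.

**Step 1: $w_t$ controls the counts.** For $A\in\{\tau_t,P_t\}$ we have $(A-V_t)^2\le2a_t(1+A+V_t)$. It follows that

$$\big|\sqrt A-\sqrt{V_t}\big|\le2\sqrt{a_t}.$$

This is immediate if $A+V_t\le1$. Otherwise, $(\sqrt A-\sqrt{V_t})^2\le(A-V_t)^2/(A+V_t)\le4a_t$.

Since $w_t=\sqrt{P_t}+6\sqrt{a_t}$, the two choices of $A$ give

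$$4\sqrt{a_t}\le w_t-\sqrt{V_t}\le8\sqrt{a_t},\qquad\sqrt{\tau_t}\le\sqrt{V_t}+2\sqrt{a_t}\le w_t.$$

Multiply the first chain by $w_t+\sqrt{V_t}$, which lies in $[1,2w_t]$, and square the second:

$$1\le w_t^2-V_t\le16\sqrt{a_t}\,w_t,\qquad\tau_t\le w_t^2. \tag{8}$$

**Step 2: $w_t$ controls the risk.** For the sequence $(X_s^h)$, (7) and (8) give $U_t\le1+\tau_t+V_t\le2w_t^2$. Hence

$$S_t^2\le4w_t^2b_t=(t\Delta_t)^2.$$

If $h,h^*\in\mathtt H_t$, the indicators in (7) equal one for all $s\le t$, because the version spaces are nested. In that case the last bound reads

$$\big|L_t(h)-L_t(h^*)-\big(R(h)-R^*\big)\big|\le\Delta_t. \tag{9}$$

Suppose that $h^*\in\mathtt H_t$, as is true for $t=1$. Taking $h=h_t$ in (9) gives

$$\big[L_t(h^*)-L_t(h_t)\big]+\big[R(h_t)-R^*\big]\le\Delta_t.$$

Both brackets are nonnegative, so each is at most $\Delta_t$. The bound on the first shows that $h^*\in\mathtt H_{t+1}$, so $h^*$ is never removed. The bound on the second is (3).

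**Step 3: $w_T$ controls itself.** Every $h\in\mathtt H_{t+1}$ satisfies $L_t(h)\le L_t(h_t)+\Delta_t\le L_t(h^*)+\Delta_t$. By (9), $R(h)\le R^*+2\Delta_t$. Then (1) and the nonnegativity of $\ell$ give

$$\mathbb E[d_h(x)]\le K_\ell\,\mathbb E\big|\ell(h(x),y)-\ell(h^*(x),y)\big|\le K_\ell\big(R(h)+R^*\big)\le2K_\ell(R^*+\Delta_t).$$

By the triangle inequality, $p_{t+1}\le2\max_{h\in\mathtt H_{t+1}}d_h(x_{t+1})$. Since $x_{t+1}$ is independent of $\mathcal F_t$, (2) yields

$$\mathbb E_{t+1}\,p_{t+1}\le4\theta K_\ell(R^*+\Delta_t).$$

Sum over $1\le t<T$, using $p_1\le1$ and the monotonicity bound $\Delta_t\le T\Delta_T/t=2w_T\sqrt{b_T}/t$:

$$V_T\le1+4\theta K_\ell R^*T+8\theta K_\ell\sqrt{b_T}\,\log(eT)\,w_T.$$

By (8), $w_T^2\le V_T+16\sqrt{a_T}\,w_T$. Also $1\le\sqrt{a_T}\,w_T$. Therefore

$$w_T^2\le4\theta K_\ell R^*T+\Gamma_Tw_T. \tag{10}$$

This quadratic inequality gives $w_T\le\sqrt{4\theta K_\ell R^*T}+\Gamma_T$. Multiplying by $2\sqrt{b_T}/T$ proves (4).

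Finally, inserting $\Gamma_Tw_T\le(\Gamma_T^2+w_T^2)/2$ in (10) gives $w_T^2\le8\theta K_\ell R^*T+\Gamma_T^2$. Since $\tau_T\le w_T^2$ by (8), this proves (5). □

## B Proof for ORIWAL

*Proof of Theorem 2.* The forwarding decision depends on the current example only through its region. Given the past and the decision to forward to $\mathrm{EIWAL}_k$, the example therefore has law $\mathcal D_k$. We may thus generate the run as follows. For each $k$, draw in advance an infinite i.i.d. sequence from $\mathcal D_k$, together with the random numbers for the coins of $\mathrm{EIWAL}_k$. Whenever a point is forwarded to that copy, supply the next unused example of its sequence.

Apply Theorem 1 to each of these $n$ sequences. By a union bound, with probability at least $1-\delta$ its conclusions hold for every $k$ and every sample size. In particular, they hold at the random sizes $T_k$.

Let $b^{(k)}$ and $\Gamma^{(k)}$ be the values of $b_{T_k}$ and $\Gamma_{T_k}$ for the parameters $\mathcal H_k$, $\theta_k$ and $\delta/(2n)$. Then $b^{(k)}$ is exactly the logarithm under the square root in Theorem 2. By (3) and (4),

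$$
\begin{aligned}
R(h_T)-R(h^*)&=\sum_{k=1}^n\mathsf p_k\big(R_k(h_{k,T})-R_k^*\big)\\
&\le\sum_{k=1}^n\mathsf p_k\Bigg[2\sqrt{\frac{4\theta_kK_\ell R_k^*\,b^{(k)}}{T_k}}+\frac{2\Gamma^{(k)}\sqrt{b^{(k)}}}{T_k}\Bigg].
\end{aligned}
$$

By (5),

$$\tau_T\le\sum_{k:\,T_k\ge1}\Big[8\theta_kK_\ell R_k^*T_k+\big(\Gamma^{(k)}\big)^2\Big].$$

The estimates (6) put both bounds in the stated form. □
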